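# FAILURE OF CHERNOFF-TYPE BOUNDS UNDER GEOMETRIC MIXING

Claude

*Autonomous unpublished manuscript*

For a stationary Markov chain whose past and future have maximal correlation $\beta<1$, Lezaud's inequality makes deviations of the empirical mean of a bounded function exponentially unlikely. This paper shows that the Markov property cannot be dropped, and computes the loss. Consider centered stationary sequences, bounded by $1$, whose maximal correlation at distance $k$ is at most $\beta^k$. The largest probability that the mean of $n$ terms reaches a fixed $\gamma\in(0,1]$ is $\beta^{(2+o(1))\gamma n/\log_2 n}$, and a single two-valued sequence attains this exponent for all $\gamma$. For nonincreasing mixing rates $e^{-\lambda_k}$ with $0<\lambda_k=O(k^{3/2})$, an exponential bound holds for all such sequences if and only if $\sum 1/\lambda_k<\infty$.

*Key words and phrases.* Chernoff bound, maximal correlation, mixing, large deviations.

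## 1. Introduction

Let $(Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence such that

$$EY_0=0,\qquad |Y_0|\le 1,\qquad EY_0^2\le b^2, \tag{1}$$

where $0<b\le1$, and let $S_n=Y_1+\dots+Y_n$. Suppose first that $Y_i=f(X_i)$, where $(X_i)$ is a stationary Markov chain whose kernel has norm at most $\beta<1$ on the centered functions of $L^2$. Lezaud (1998), inequality (13), gives for $0<\gamma\le 2b^2$

$$P[S_n\ge n\gamma]\le\exp\left\{-\frac{n(1-\beta)\gamma^2}{8b^2}\Big(1-\frac{\gamma}{2b^2}\Big)\right\}. \tag{2}$$

For Markov chains such bounds are now well understood. León and Perron (2004) found the optimal Hoeffding bound in the reversible case, and Jiang, Sun and Fan (2018) found the optimal variance factor in Bernstein's inequality. Paulin (2015) and Zhu (2026) weakened the spectral assumption. Here we ask how much of (2) survives without the Markov property.

The spectral assumption has a natural counterpart for any sequence. For $1\le p\le\infty$ and $k\ge1$, let $\rho_p(k)$ be the least constant such that

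$$|\operatorname{Cov}(F,G)|\le\rho_p(k)\|F\|_p\|G\|_p$$

for all bounded functions $F$ of $(Y_i)_{i\le0}$ and $G$ of $(Y_i)_{i\ge k}$ [see Bradley and Bryc (1985)]. Then $\rho_2$ is the maximal correlation, $\rho_\infty$ is four times the strong mixing coefficient, and $\rho_1$ is the $\psi$-mixing coefficient. In the setting of (2), $\rho_2(k)\le\beta^k$.

Earlier results leave a gap at this geometric rate. Bryc and Dembo (1996) proved a large deviation principle under strong mixing at the faster rate $\exp(-k(\log k)^{1+\delta})$, $\delta>0$. At a geometric rate, the inequalities of Merlevède, Peligrad and Rio (2009) give, for fixed $\gamma$, an exponent of order $n$ divided by logarithmic factors. Adamczak (2008) showed that a logarithm is needed in a variance-sensitive inequality for geometrically ergodic chains. Those chains, however, still satisfy an exponential bound for fixed $\gamma$ [Dedecker and Gouëzel (2015)]. We know of no earlier bounded, geometrically mixing stationary sequence with subexponential deviation probabilities, even for strong mixing.

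Our main result supplies such a sequence and determines the exact exponent. Write $p^*=p/(p-1)$, with $p^*=1$ for $p=\infty$.

**THEOREM 1.1.** *Fix $1<p\le\infty$, $0<\beta<1$ and $0<b\le1$. Let $\mathcal C$ be the class of stationary sequences satisfying (1) and $\rho_p(k)\le\beta^k$ for all $k\ge1$.*

*(a) For every fixed $0<\gamma\le1$, as $n\to\infty$,*

$$\sup_{\mathcal C}P[S_n\ge n\gamma]\le\beta^{(p^*-o(1))\gamma n/\log_2n}.$$

*(b) There is a two-valued sequence in $\mathcal C$ such that, for every fixed $0<\gamma\le1$,*

$$P[S_n\ge n\gamma]=\beta^{(p^*+o(1))\gamma n/\log_2n}.$$

**REMARK 1.** The sequence for $p=2$ satisfies the same correlation bounds as Lezaud's chains, yet none of its upper deviation probabilities, $0<\gamma\le1$, decays exponentially. The exponent is linear in $\gamma$ and does not depend on $b$.

**REMARK 2.** The range of $p$ cannot be enlarged. For $p=1$ the sequences are geometrically $\phi$-mixing, and a bound $C\exp(-cn\gamma^2)$ holds [Samson (2000)].

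For fixed $n$, inequality (2) has the following replacement.

**THEOREM 1.2.** *If a stationary sequence satisfies (1) and $\rho_2(k)\le\beta^k$ for all $k\ge1$, where $0<\beta<1$, then for all $n\ge1$ and $0<\gamma\le1$,*

$$P[S_n\ge n\gamma]\le e\cdot\exp\left\{-\frac{n(1-\beta)\gamma^2}{8b^2+6\gamma\log(en)}\right\}.$$

**REMARK 3.** By Theorem 1.1(b), the factor $\log(en)$ cannot be replaced by any $o(\log n)$.

Finally, we identify the mixing rates that do imply a Chernoff-type bound.

**THEOREM 1.3.** *Fix $1<p\le\infty$ and $0<b\le1$. Let $(\lambda_k)_{k\ge1}$ be positive and nondecreasing, and let $s=\sum_k1/\lambda_k$. Consider the stationary sequences satisfying (1) and $\rho_p(k)\le e^{-\lambda_k}$ for all $k\ge1$.*

*(a) If $s<\infty$, each of them satisfies, for all $n\ge1$ and $0<\gamma\le1$,*

$$P[S_n\ge n\gamma]\le\exp\left\{-\frac{n\gamma^2}{56(1+s)^2}\right\}.$$

*(b) If $s=\infty$ and $\lambda_k=O(k^{3/2})$, one of them is two-valued and satisfies $P[S_n\ge n\gamma]=e^{-o(n)}$ for all $0<\gamma\le1$.*

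The construction reverses the method of Bakry and Ledoux presented in Section 4 of Lezaud (1998). That method expands the moment generating function over disjoint blocks, whose weights decrease geometrically with their length. We instead prescribe much heavier block weights and define a process by the expansion. The weights are signed, so that a block cancels whenever a sufficiently long stretch of it is unobserved. The main difficulty is to show that the resulting measure is positive. Alternating sums of a related kind define the extremal measure for the Lovász local lemma [Shearer (1985), Scott and Sokal (2005)].

Section 2 carries out the construction, and Section 3 deduces the lower bounds. Section 4 proves the upper bounds, using the Cantor-type sets of Merlevède, Peligrad and Rio (2009) and the averaging argument of Hoeffding (1963). Section 5 lists some consequences.

## 2. Signed block expansions

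Throughout, an interval is a finite set of consecutive integers, and its length is its number of sites. Put $m_n=\lceil\sqrt n\,\rceil$. Fix $0<\theta<1$ and an integer $n_0\ge4$ such that

$$\sum_{n>n_0}n(4/e^2)^{m_n}\le\tfrac12. \tag{3}$$

Let $U:[0,\infty)\to[0,\infty)$ be concave and strictly increasing, with

$$U(x)=x\log(1/\theta)\quad(x\le n_0),\qquad U(n)\ge2m_n\quad(n>n_0). \tag{4}$$

We shall build a $\{0,1\}$-valued process in which $n$ consecutive ones have probability at least $e^{-U(n)}/4$. For integers $n>n_0$, define $h_n\in(0,n]$ and $R_n$ by

$$2U\Big(\frac{n-h_n}2\Big)=U(n)-2m_n,\qquad R_n=h_n+2m_n. \tag{5}$$

### 2.1. Definition

We define signed measures $Z_\Lambda$ on $\{0,1\}^\Lambda$ by induction on the length of the interval $\Lambda$. All choices depend only on lengths, so the definition is translation invariant. We put $Z_\emptyset=1$.

A *block* is an interval $I$ of length $n>n_0$. Divide it into $m_n$ nonempty intervals of length at most $m_n$, called *cells*. For each cell, take the shortest union of consecutive cells that begins with it and has length at least $h_n$, if there is one. These unions are the *windows* of $I$. There are between $1$ and $m_n$ of them.

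Let $V$ be a set of windows. The cells covered by $V$ are called *free*, and the maximal subintervals of $I$ not covered by $V$ are called *runs*. Let $\nu_V$ be the product measure that equals $Z_C$ on each free cell $C$ and the point mass at the all-ones word on each run. Set

$$\sigma_I=e^{-U(n)}\sum_V(-1)^{|V|}\nu_V,$$

where $V$ ranges over all sets of windows of $I$. Then set

$$Z_\Lambda=\sum_{\mathcal I}\ \bigotimes_{I\in\mathcal I}\sigma_I\ \otimes\bigotimes_{i\in\Lambda\setminus\bigcup\mathcal I}\mathrm{Bernoulli}(\theta), \tag{6}$$

where $\mathcal I$ ranges over all families of disjoint blocks in $\Lambda$, including the empty family.

Cells are shorter than their block, so the induction is well defined. Inductively, $\nu_V$ has total mass $1$, $\sigma_I$ has total mass $0$, and $Z_\Lambda$ has total mass $1$.

Cut $\Lambda$ into two nonempty intervals $\Lambda'$ and $\Lambda''$. Sorting the families in (6) by the block that crosses the cut gives

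$$Z_\Lambda=Z_{\Lambda'}\otimes Z_{\Lambda''}+\sum_{I\text{ crossing the cut}}Z_{\Lambda_{<I}}\otimes\sigma_I\otimes Z_{\Lambda_{>I}}. \tag{7}$$

Here $\Lambda_{<I}$ and $\Lambda_{>I}$ are the parts of $\Lambda$ to the left and right of $I$.

**LEMMA 2.1.** *Let $I$ be a block of length $n$.*

*(i) If a function $H$ does not depend on the coordinates in some subinterval of $I$ of length at least $R_n-1$, then $\sigma_I(H)=0$.*

*(ii) If $V\ne\emptyset$ and its runs have lengths $a_i$, then $\sum_iU(a_i)\le U(n)-2m_n$.*

PROOF. (i) A cell begins after at most $m_n-1$ sites of the subinterval, and at least $h_n+m_n$ sites then remain. So the subinterval contains a window $W$. Adding $W$ to $V$ changes only factors of $\nu_V$ on cells inside $W$, and those factors have mass $1$. Hence $\nu_{V\cup\{W\}}(H)=\nu_V(H)$, and the terms cancel in pairs.

(ii) The union of $V$ has $t\ge1$ components, each of length at least $h_n$. There are at most $t+1$ runs, of total length at most $n-th_n$. By concavity,

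$$\sum_iU(a_i)\le\phi(t):=(t+1)\,U\Big(\frac{n-th_n}{t+1}\Big).$$

The map $(x,y)\mapsto yU(x/y)$ is jointly concave, so $\phi$ is concave on $[0,n/h_n]$. By (5), $\phi(1)=U(n)-2m_n<\phi(0)$. Therefore $\phi(t)\le\phi(1)$ for $t\ge1$. □

### 2.2. Positivity

For a word $w$, write $Z(w)$ for its mass under $Z_{[1,|w|]}$.

**LEMMA 2.2.** *Each $Z_\Lambda$ is a probability measure giving positive mass to every word. For all words $v,v'$ and all $L\ge1$,*

$$Z(vv')\ge\tfrac12Z(v)Z(v'),\qquad Z(1^L)\ge e^{-U(L)}. \tag{8}$$

PROOF. We use induction on the total length $L$. For $L\le n_0$ the measure is a Bernoulli product, and the claims follow from (4).

Let $w$ have length $L>n_0$. Let $T>0$ be the maximum of $Z(v)Z(v')$ over the factorizations $w=vv'$ into two nonempty words. If $w=v_1\cdots v_t$ with $t\ge2$ nonempty factors, the induction hypothesis lets us merge the last $t-1$ of them. This gives

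$$Z(v_1)\cdots Z(v_t)\le2^{t-2}T. \tag{9}$$

Evaluate (7) at $w$, using a cut that attains $T$, and expand each $\sigma_I$. The first term equals $T$, and the terms with $|V|$ even are nonnegative.

Consider a term with $|I|=n$ and $|V|$ odd. Its runs and free cells divide $I$ into at least $2$ and at most $m_n$ intervals. On a run of length $a<L$, the point mass at $1^a$ is at most $e^{U(a)}Z$, by induction. Adding the two outer intervals gives at most $m_n+2$ factors. By Lemma 2.1(ii) and (9), the term has absolute value at most $e^{-2m_n}2^{m_n}T$.

For each $n$ there are at most $n$ choices of $I$ and $2^{m_n}$ choices of $V$. By (3), the negative terms total at most $T/2$. Hence $Z(w)\ge T/2$.

If $w=1^L$, the term with $I=[1,L]$ and $V=\emptyset$ contributes a further $e^{-U(L)}$. □

### 2.3. Correlations

Fix $1<p\le\infty$. For $n>n_0$, let

$$\omega_n=n\,8^{m_n+1}\exp\Big\{-U(n)+\frac2pU(n/2)\Big\}.$$

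With all indices $n,n'$ greater than $n_0$, define

$$\Omega(k)=5\sum_{R_n\ge k}\omega_n+\sum_{R_n+R_{n'}\ge k}\omega_n\omega_{n'}. \tag{10}$$

For the rest of this section assume that $\sum_{n>n_0}\omega_n\le1/6$. Then $\Omega(k)\le1$.

**LEMMA 2.3.** *Let $k\ge1$ and let $\Lambda$ contain $0$ and $k$. Let $F$ depend only on the sites $i\le0$, and $G$ only on the sites $i\ge k$. Under $Z_\Lambda$,*

$$|\operatorname{Cov}(F,G)|\le\Omega(k)\|F\|_p\|G\|_p.$$

PROOF. We use induction on $|\Lambda|$. If $|\Lambda|\le n_0$, the sites are independent. In general, normalize so that $\|F\|_p=\|G\|_p=1$.

*An identity for the covariance.* Put $F_0=Z_{\Lambda\cap(-\infty,0]}(F)$. For $x\ge1$, put

$$F_x=\sum_I(Z_{\Lambda_{<I}}\otimes\sigma_I)(F),$$

summed over the blocks in $\Lambda$ that contain $0$ and have right endpoint $x$. Symmetrically, put $G_k=Z_{\Lambda\cap[k,\infty)}(G)$, and define $G_y$ for $y<k$ using the blocks that contain $k$ and have left endpoint $y$. By (7),

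$$Z_\Lambda(F)=\sum_{x\ge0}F_x,\qquad Z_\Lambda(G)=\sum_{y\le k}G_y.$$

Consider a family in (6) with no block containing both $0$ and $k$. Let $x$ be the right endpoint of its block containing $\{0,1\}$, with $x=0$ if there is none. Let $y$ be the left endpoint of its block containing $\{k-1,k\}$, with $y=k$ if there is none. Then $x<y$. The families with given $x$ and $y$ contribute $F_xG_y$ to $Z_\Lambda(FG)$, because the sites strictly between $x$ and $y$ carry a measure of total mass $1$. Therefore

$$\operatorname{Cov}(F,G)=\sum_{I\supset\{0,k\}}(Z_{\Lambda_{<I}}\otimes\sigma_I\otimes Z_{\Lambda_{>I}})(FG)-\sum_{x\ge y}F_xG_y. \tag{11}$$

*The size of each term.* Fix a block $I$ of length $n$ and a set $V$ of its windows. Write $m=m_n$ and

$$Q=Z_{\Lambda_{<I}}\otimes\nu_V\otimes Z_{\Lambda_{>I}}.$$

Let $c^-$ be the sum of $U(|A\cap(-\infty,0]|)$ over the runs $A$. Define $c^+$ in the same way with $[k,\infty)$.

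At most one run meets both half-lines. If it has length $a$, its two parts contribute at most $2U(a/2)$. By concavity, $2U(a/2)-U(a)$ is nonnegative and nondecreasing in $a$. Also $\sum_iU(a_i)\le U(n)$ for every $V$, by Lemma 2.1(ii). Thus

$$c^-+c^+\le2U(n/2). \tag{12}$$

Suppose $0\in I$. Put $z=0$ if $0$ lies in a run, and otherwise let $z$ be the right endpoint of the free cell containing $0$. By the second inequality of (8), the marginal of $Q$ on the sites $i\le z$ is at most $e^{c^-}$ times a product of measures $Z$ on at most $m+1$ consecutive intervals. Take its product with $Z_{\Lambda\cap(z,\infty)}$ and apply the first inequality of (8). We find that this marginal is at most $2^{m+1}e^{c^-}$ times the marginal of $Z_\Lambda$. Hence

$$\|F\|_{L^p(Q)}\le2^{m+1}e^{c^-/p}. \tag{13}$$

If $k\in I$, the same bound holds for $G$ with $c^+$.

Next we claim that

$$Q(|FG|)\le2\|F\|_{L^p(Q)}\|G\|_{L^p(Q)}. \tag{14}$$

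Under $Q$, the variables $F$ and $G$ are independent unless $0$ and $k$ lie in one factor $Z_C$ of the product. In that case let $\bar F$ and $\bar G$ be the conditional expectations of $|F|$ and $|G|$ given the coordinates in $C$. They depend only on the sites $i\le0$ and $i\ge k$ of $C$, respectively, and $Q(|FG|)=Z_C(\bar F\bar G)$. Since $|C|<|\Lambda|$, the induction hypothesis and $\Omega(k)\le1$ bound this by $2\|\bar F\|_{L^p(Z_C)}\|\bar G\|_{L^p(Z_C)}$. Jensen's inequality then gives (14).

For each $n$, sum over at most $n$ blocks and $2^m$ sets $V$, with weight $e^{-U(n)}$. By (12)–(14), the blocks of length $n$ contribute terms of total absolute value at most $\omega_n$ to each of three sums: the first sum in (11), $\sum_{x\ge1}F_x$ and $\sum_{y<k}G_y$. Moreover $|F_0|\le2$ and $|G_k|\le2$, by (8).

*Cancellation.* By Lemma 2.1(i), a block of length $n$ contributes

- to the first sum in (11) only if $R_n\ge k$;
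- to $F_x$ only if $R_n\ge x$;
- to $G_y$ only if $R_n\ge k-y$.

So the first sum in (11) is at most $\sum_{R_n\ge k}\omega_n$ in absolute value. In the second sum, the terms with $x=0$ total at most twice this amount, and so do the terms with $y=k$. Each remaining nonzero term involves two blocks with $R_n+R_{n'}\ge x+k-y\ge k$. Adding these bounds gives (10). □

**PROPOSITION 2.4.** *There is a stationary $\{0,1\}$-valued sequence $(\xi_i)$ such that $\rho_p(k)\le\Omega(k)$ for all $k\ge1$, and $|E\xi_0-\theta|\le\sum_{n>n_0}\omega_n$. For $1\le a\le n$, its law $P_{[1,n]}$ on $[1,n]$ satisfies*

$$P_{[1,n]}\ge\tfrac14Z_{[1,n]},\qquad P_{[1,n]}\ge\tfrac18Z_{[1,a]}\otimes Z_{[a+1,n]}. \tag{15}$$

PROOF. Consider the marginal of $Z_{[-L,L]}$ on a fixed interval $J$. A family in (6) contributes only if all its blocks meet $J$, so it has at most $|J|$ blocks. A block of length $n$ has total variation at most $2^{m_n}e^{-U(n)}\le\omega_n/n$, and at most $n|J|$ such blocks meet $J$.

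The sum over all these families in $\mathbb Z$ therefore converges absolutely. So the marginals converge as $L\to\infty$ to a consistent, translation invariant system of probability measures. Taking $J=\{0\}$ gives the bound on $E\xi_0$. The inequalities (15) follow from (8) in the limit. In particular, every word has positive probability.

Lemma 2.3 passes to the limit for functions of finitely many coordinates. It extends to all bounded $F$ and $G$ by conditioning on increasing finite sets of coordinates, since conditioning contracts $L^p$ and converges in $L^2$. □

## 3. Lower bounds

### 3.1. Choice of the cost function

Take $\theta=b^2/4$ and $g_*=1/\log(1/\theta)$. We specify the inverse function $N=U^{-1}$.

Let $j_0$ be a large integer. Let $(d_j)$ be a nondecreasing real sequence with $d_j=0$ for $j<j_0$ and $d_j\le C_02^j$ for all $j$. Define

$$N(u)=g_*u\quad(0\le u\le2^{j_0}),\qquad N(2^{j+1})=2N(2^j)+d_j\quad(j\ge j_0),$$

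and interpolate linearly. The slope on $[2^j,2^{j+1}]$ is $(N(2^j)+d_j)/2^j$, and the next slope exceeds it by $(d_{j+1}-d_j)/2^{j+1}\ge0$. So $N$ is convex and $U$ is concave. Put $n_0=\lfloor g_*2^{j_0}\rfloor$ and

$$g_j=2^{-j}N(2^j)=g_*+\sum_{i<j}2^{-i-1}d_i,\qquad D(u)=N(u)-2N(u/2).$$

On $[2^j,2^{j+1}]$, the function $D$ interpolates linearly between $d_{j-1}$ and $d_j$.

**LEMMA 3.1.** *Suppose $j_0$ is large enough in terms of $b$ and $C_0$. Then (3) and (4) hold. Moreover, if $n>n_0$ and $u=U(n)\in[2^j,2^{j+1})$, then*

$$R_n\le D(u)+u^{3/5},\qquad\omega_n\le n^{-2}\exp\Big\{-\frac u{p^*}+\frac{D(u)}{g_j}+u^{3/5}\Big\}. \tag{16}$$

PROOF. Condition (3) holds because $n_0\to\infty$ with $j_0$. For $n>n_0$ we have $u>2^{j_0}$. The slopes of $N$ on $[0,u]$ are $O(\log u)$, with a constant depending only on $b$ and $C_0$. Thus $n=O(u\log u)$ and $m_n=O(\sqrt{u\log u})$, which gives (4). By (5),

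$$h_n=N(u)-2N(u/2-m_n)=D(u)+O(m_n\log u).$$

This proves the first bound in (16).

The slopes of $N$ to the right of $2^{j-1}$ are at least $g_j$, and $n/2=N(u/2)+D(u)/2$. Therefore $2U(n/2)\le u+D(u)/g_j$. Since $n^38^{m_n+1}\le\exp(u^{3/5})$ for large $j_0$, the second bound follows. □

In both applications below we shall verify that $\omega_n\le n^{-2}$. We take $j_0$ so large that

$$\tau:=\sum_{n>n_0}n^{-2}\le\min(\theta,1/6).$$

Proposition 2.4 then applies, and $0<\mu:=E\xi_0\le b^2/2$. Set

$$Y_i=\frac{\xi_i-\mu}{1-\mu}.$$

This sequence takes the values $1$ and $-\mu/(1-\mu)$, and its variance is $\mu/(1-\mu)\le b^2$. So it satisfies (1), and its coefficients $\rho_p$ are those of $(\xi_i)$.

### 3.2. Geometric rates

We prove the lower bound in Theorem 1.1(b). Let $\lambda=\log(1/\beta)$. For $j\ge j_0$, define recursively

$$d_j=2^{j+1}\Delta_j,\qquad\Delta_j=\frac{1-1/j}{p^*(\lambda+1/g_j)},$$

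so that $g_{j+1}=g_j+\Delta_j$. The numbers $\Delta_j$ increase and are bounded by $1/(p^*\lambda)$. Hence we may take $C_0=2/(p^*\lambda)$, independently of $j_0$.

For $u\in[2^j,2^{j+1})$ we have $D(u)\le u\Delta_j$. By (16), once $j_0$ is large,

$$n^2\omega_ne^{\lambda R_n}\le\exp\Big\{-\frac u{jp^*}+(1+\lambda)u^{3/5}\Big\}\le1.$$

Thus $\omega_n\le n^{-2}\beta^{R_n}$. Substituting in (10) gives, for all $k\ge1$,

$$\rho_p(k)\le(5\tau+\tau^2)\beta^k\le\beta^k.$$

Since $g_j\to\infty$, we have $\Delta_j\to1/(p^*\lambda)$ and $g_j\sim j/(p^*\lambda)$. Therefore

$$N(u)\sim\frac{u\log_2u}{p^*\lambda},\qquad U(x)\sim\frac{p^*\lambda x}{\log_2x}. \tag{17}$$

Let $a=\min(n,\lceil\gamma n+n^{2/3}\rceil)$. The event $S_n\ge n\gamma$ occurs if $\xi_1=\dots=\xi_a=1$ and $\sum_{a<i\le n}Y_i\ge-n^{2/3}$.

Under the stationary law the last sum has mean zero and variance $O(n)$, because the covariances are summable. By the first inequality of (15) and Chebyshev's inequality, it is below $-n^{2/3}$ with $Z_{[a+1,n]}$-probability $O(n^{-1/3})$. The second inequalities of (15) and (8) now give

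$$P[S_n\ge n\gamma]\ge\tfrac1{16}\exp\{-U(\gamma n+n^{2/3}+1)\} \tag{18}$$

for all large $n$, uniformly in $0<\gamma\le1$. Together with (17), this is the lower bound in Theorem 1.1(b). The matching upper bound is part (a), proved in Section 4. □

### 3.3. General rates

We prove Theorem 1.3(b). We may replace $\lambda_k$ by $\max(\lambda_k,k)$. Indeed, by Cauchy condensation $\sum_j2^j/\lambda_{2^j}$ diverges, hence so does $\sum_j\min(1,2^j/\lambda_{2^j})$, and so the new series also diverges. Let

$$K(x)=\#\{k\ge1:\lambda_k\le x\}.$$

Then $K(x)\le x$. The growth assumption gives $K(x)\ge cx^{2/3}$ for some $c>0$ and all large $x$.

Choose $0<\eta\le1/4$ with $\eta+\eta^2/g_*<1/p^*$, and take $d_j=\eta K(\eta2^j)$ for $j\ge j_0$. We may use $C_0=1$, and

$$D(u)\le\eta K(\eta u)\le\eta^2u.$$

For large $j_0$, (16) gives, with $u=U(n)$,

$$R_n\le\tfrac12K(\eta u),\qquad\omega_n\le n^{-2}e^{-\eta u}.$$

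If $2R_n\ge k$, then $\lambda_k\le\eta u$, and so $\omega_n\le n^{-2}e^{-\lambda_k}$. Every term of (10) has an index $n$ with $2R_n\ge k$. Hence

$$\rho_p(k)\le(5\tau+\tau^2)e^{-\lambda_k}\le e^{-\lambda_k}.$$

Finally,

$$\sum_{j\ge0}2^{-j}K(\eta2^j)=\sum_k\ \sum_{j:\ \eta2^j\ge\lambda_k}2^{-j}\ge\sum_k\frac\eta{\lambda_k}=\infty.$$

So $g_j\to\infty$, which means that $U(n)=o(n)$. By (15) and (8),

$$P[S_n=n]\ge\tfrac14e^{-U(n)}=e^{-o(n)}.\qquad\square$$

## 4. Upper bounds

All three upper bounds come from one lemma. For a finite set $B$, write $S(B)=\sum_{i\in B}Y_i$. Fix $n$ and let $J=\lceil\log_2n\rceil$. Define weights $w_j=2^{-j-1}$ for $0\le j<J$, and $w_J=2^{-J}$. They satisfy

$$\sum_{j=0}^Jw_j=1,\qquad\sum_{j=0}^Jw_j2^{j+1}=J+2.$$

**LEMMA 4.1.** *Assume (1). Let $r,\psi,\delta>0$, and let $\ell,d_0,\dots,d_J$ be positive integers. Suppose that $Ee^{rS(B)}\le e^{\psi|B|}$ for all $B\subset[1,\ell]$, and that*

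$$\rho_p(d_j)\le\delta\exp(-r\ell2^{j+1}/p^*),\qquad0\le j\le J.$$

*Then*

$$P[S_n\ge n\gamma]\le\exp\{-\kappa n(r\gamma-\psi-\delta)\},\qquad\text{where }\ \frac1\kappa=1+\frac1\ell\sum_{j=0}^Jw_j(d_j-1).$$

PROOF. Let $A_0=[1,\ell]$, and define

$$T_j=\operatorname{diam}A_j+d_j,\qquad A_{j+1}=A_j\cup(A_j+T_j).$$

Then $|A_j|=\ell2^j$, and the two halves of $A_{j+1}$ are at distance $d_j$. Solving the recursion gives $T_J=\ell2^J/\kappa\ge n$.

We claim that every nonempty subset $B$ of a translate of $A_j$, $j\le J+1$, satisfies

$$Ee^{rS(B)}\le\exp\{(\psi+\delta)|B|-\delta\}. \tag{19}$$

For $j=0$ this follows from the hypothesis. To pass from $j$ to $j+1$, we may assume that $B$ meets both halves, in sets $B'$ and $B''$. Put $F=e^{rS(B')}$ and $G=e^{rS(B'')}$. We have $F\le e^{r\ell2^j}$, and $EF\ge1$ by Jensen's inequality. Hence

$$\|F\|_p\le(EF)^{1/p}e^{r\ell2^j/p^*}\le(EF)\,e^{r\ell2^j/p^*},$$

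and likewise for $G$. It follows that $E(FG)\le(1+\delta)\,EF\,EG$, which proves (19).

For $0\le t<T_J$, let $B_t=[1,n]\cap(t+A_J+T_J\mathbb Z)$. Since $T_J\ge n$, this set meets at most two consecutive copies of $A_J$, so it lies in a translate of $A_{J+1}$. Each site of $[1,n]$ belongs to a proportion $\kappa$ of the sets $B_t$. By convexity and (19),

$$E\exp\{\kappa(rS_n-(\psi+\delta)n)\}\le\frac1{T_J}\sum_tE\exp\{rS(B_t)-(\psi+\delta)|B_t|\}\le1.$$

Markov's inequality completes the proof. □

PROOF OF THEOREM 1.1(a). Let $\lambda=\log(1/\beta)$ and fix $0<r<\gamma$. Since $Ee^{rY_0}\le\cosh r\le e^{r^2/2}$, we may take

$$\ell=1,\qquad\psi=\delta=\frac{r^2}2,\qquad d_j=\Big\lceil\frac{\log(2/r^2)+r2^{j+1}/p^*}\lambda\Big\rceil.$$

Lemma 4.1 gives

$$P[S_n\ge n\gamma]\le\exp\left\{-\frac{p^*\lambda(\gamma-r)n}{J+2+p^*(\lambda+\log(2/r^2))/r}\right\}.$$

Let $n\to\infty$ and then $r\to0$. □

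In the next two proofs $r\le1$ and $\ell=\lfloor1/r\rfloor$, so that $1/2\le r\ell\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every $B\subset[1,\ell]$ satisfies

$$Ee^{rS(B)}\le\exp\Big\{r^2|B|\sum_{k\in\mathbb Z}|\operatorname{Cov}(Y_0,Y_k)|\Big\}. \tag{20}$$

PROOF OF THEOREM 1.2. Put $\varepsilon=1-\beta$ and $v=2b^2/\varepsilon$. The sum in (20) is at most $v$, and $\rho_2(k)\le e^{-\varepsilon k}$. Take

$$r=\min\Big(1,\frac\gamma{2v}\Big),\qquad\psi=vr^2,\qquad\delta=\frac1n,\qquad d_j=\Big\lceil\frac{\log n+r\ell2^j}\varepsilon\Big\rceil.$$

Then $r\gamma-\psi\ge r\gamma/2$. Using $1/r\le1+2v/\gamma$ and $J\le1+\log_2n$, we get

$$\frac1{r\kappa}\le\frac1r+\frac{2\log n+(J+2)/2}\varepsilon\le\frac{4b^2/\gamma+3\log(en)}\varepsilon.$$

Lemma 4.1 bounds the probability by $\exp(1-\kappa nr\gamma/2)$, and the result follows. □

PROOF OF THEOREM 1.3(a). Since $e^{-\lambda_k}\le1/\lambda_k$, the sum in (20) is at most $1+2s$. With $K(x)=\#\{k:\lambda_k\le x\}$, take

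$$r=\frac\gamma{4(1+s)},\qquad\psi=(1+2s)r^2,\qquad\delta=r^2,\qquad d_j=1+K\big(2\log(1/r)+2^{j+1}\big).$$

The hypotheses of Lemma 4.1 hold, and $r\gamma-\psi-\delta=\gamma^2/(8(1+s))$.

The counting function satisfies $K(x)\le sx$ and $K(x+y)\le K(2x)+K(2y)$. Also,

$$\sum_{j\ge0}2^{-j}K(2^{j+2})=\sum_k\ \sum_{j\ge0:\ 2^{j+2}\ge\lambda_k}2^{-j}\le8s.$$

Since $r\le1/4$ and $r\log(1/r)\le1/e$, we obtain

$$1/\kappa\le1+2r\big(4s\log(1/r)+8s\big)\le1+7s.$$

The result follows from Lemma 4.1. □

## 5. Some consequences

THE GAUSSIAN RANGE. Fix $\beta$ and $b$, and take $p=2$. For Markov chains, (2) gives an exponent of order $n\gamma^2$ for all $\gamma\le b^2$. In the class $\mathcal C$, Theorem 1.2 gives such an exponent for $\gamma\le b^2/\log(en)$. This range has the right order. If $\gamma_n\le1$ and $\gamma_n\log n\to\infty$, then by (17) and (18) the sequence of Theorem 1.1(b) satisfies

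$$-\log P[S_n\ge n\gamma_n]=O(n\gamma_n/\log n)=o(n\gamma_n^2).$$

FASTER THAN GEOMETRIC MIXING. Let $\lambda_k=k(\log(k+2))^a$ with $a\ge0$. By Theorem 1.3, for any $p>1$, the condition $\rho_p(k)\le e^{-\lambda_k}$ forces exponentially small deviation probabilities exactly when $a>1$. This is the range of $a$ that appears in the sufficient condition of Bryc and Dembo (1996).

HIDDEN MARKOV REPRESENTATIONS. By (2), the sequence of Theorem 1.1(b) is not a function of any stationary Markov chain whose kernel has norm less than $1$ on centered $L^2$ functions. This holds on any state space, and however small the value of $\beta$ used in the construction.
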